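# Finite Intrinsic Dimension is Necessary and Sufficient for Polynomial Rates in Functional Hölder Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which distributions of a functional predictor allow nonparametric regression at a polynomial rate. The regression functional lies in a Hölder ball of order $s$ on $\mathcal L^2$, the loss is integrated squared error, and the predictor has an arbitrary fixed distribution. For fully observed curves and every $s>0$, the minimax risk decays polynomially if and only if this distribution has finite quantization dimension $d$. The minimax exponent is at most $2s/(2s+d)$, with equality when $s\le 2$ and $d\ge 2s-2$. For $s\le2$, the exponent of every distribution is determined by the eigenvalues of local covariance operators, and a single estimator that requires only $s$ attains it. For $s>2$, no estimator attains the exponent of every distribution. For $s\le 2$ we also bound the effect of contamination of the predictor.

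## 1. Introduction

Nonparametric regression on a curve is known to converge slowly. The classical estimators are governed by small ball probabilities (Ferraty & Vieu, 2006), and Mas (2012) ruled out polynomial pointwise rates for a broad family of processes. For integrated loss, Adcock et al. (2025) ruled them out when the predictor has infinitely many independent principal component scores with regular densities. Liu (2026) obtained sharp rates for Lipschitz classes under product measures.

Geometric structure removes this obstacle. Building on Cheng & Wu (2013), Lin & Yao (2021) obtained the pointwise rate $n^{-4/(d+4)}$, plus a contamination term, for a twice differentiable functional of curves on a smooth $d$-dimensional manifold. For Lipschitz functions, covering or doubling conditions suffice (Kulkarni & Posner, 1995; Kpotufe, 2011). Higher smoothness has been treated on manifolds and on sets of small Minkowski dimension in a finite-dimensional ambient space (Nakada & Imaizumi, 2020; Liao et al., 2022; Tang et al., 2024).

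These results concern particular families of distributions. They leave open whether low dimension is the only route to a polynomial rate, and whether the manifold structure is needed for the rate $n^{-4/(d+4)}$. General theory expresses minimax rates through the entropy of the function class (Yang & Barron, 1999), but does not say for which predictors that entropy is polynomial.

We study the model
$$
Y=g(X)+\varepsilon, \tag{1}
$$
where $X$ has an arbitrary Borel distribution $\mu$ on $\mathcal L^2=\mathcal L^2([0,1])$, and $\varepsilon\sim N(0,1)$ is independent of $X$. Let $\ell$ be the largest integer strictly below $s$. The class $\mathcal G_s$ consists of the $\ell$ times Fréchet differentiable functionals on $\mathcal L^2$ that satisfy, in operator norm,
$$
\|D^jg(x)\|\le1\quad(0\le j\le\ell),\qquad \|D^\ell g(x)-D^\ell g(y)\|\le\|x-y\|^{s-\ell}.
$$

The necessity of low dimension cannot be read off at a single sample size. If $\mu$ is uniform on the unit sphere of a $p$-dimensional subspace and $s\ge1$, then $g(X)$ has variance at most $1/(p-1)$. The sample mean then has risk $O(1/n)$ for all $n\le p$, although exponentially many small balls are needed to cover half the mass. A converse must exclude predictors that benefit from such concentration at one scale after another.

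We make three contributions, stated here for fully observed curves.

First, for every $s$ and $\mu$, a polynomial minimax rate is equivalent to finite quantization dimension. When $s=2$ and $d\ge2$, the rate $n^{-4/(d+4)+o(1)}$ is achievable exactly when that dimension is at most $d$. Tangent spaces and a density are not needed.

Second, for $s\le2$ we express the minimax exponent of every $\mu$ through local principal component analysis. We also construct an estimator that attains this exponent without knowing $\mu$.

Third, we show that the threshold $s=2$ is exact. For every $s>2$, knowledge of $\mu$ can improve the rate by a power of $n$.

## 2. Estimation by Multiscale Local Principal Components

### 2.1. Step I: Recovery of the Curves

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1), with $n\ge2$. Let $X_0$ be an independent new predictor. Each curve is replaced by a reconstruction $\hat X_i$, obtained for example by smoothing its own measurements. We assume the following.

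**(A)** The pairs $(X_i,\hat X_i)$, $i=0,\dots,n$, are independent and identically distributed, and are independent of the regression errors.

The contamination level is
$$
\kappa=E\big[\min(1,\|\hat X_0-X_0\|)^{2\min(s,1)}\big].
$$
For fully observed curves, $\hat X_i=X_i$ and $\kappa=0$.

### 2.2. Step II: Construction of Nested Cells

Let $\nu$ be a measure of total mass at most one, and let $Q$ be a Borel set of diameter at most $\rho\le1$. Write $\bar x_Q$ for the mean of $\nu$ on $Q$, and $z^{\otimes2}=z\otimes z$. Let $\lambda_1(Q)\ge\lambda_2(Q)\ge\cdots$ be the eigenvalues of
$$
\mathcal C_Q=\int_Q(x-\bar x_Q)^{\otimes2}\,d\nu(x),
$$
with $\mathcal C_Q=0$ if $\nu(Q)=0$. Put $\lambda_0(Q)=\rho^2\nu(Q)$, and define the *cost* of $Q$ at scale $\rho$ by
$$
\omega_\rho(Q)=\min_{k\ge0}\left\{\frac kn+\rho^{2s-2}\lambda_k(Q)\right\}. \tag{2}
$$
The choice $k=0$ fits nothing on $Q$. A choice $k\ge1$ fits an intercept and $k-1$ local principal components.

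The following *merging procedure* takes an integer $J$ and finitely many disjoint sets, called blocks, of diameter at most $r=\rho/(4J+1)$.

- Let $B_0$ be an unused block. Let $B_{t+1}\supset B_t$ be the union of all unused blocks at distance at most $r$ from $B_t$.
- At the first $t$ with $\omega_\rho(B_{t+1})\le2\omega_\rho(B_t)$, output the *cell* $Q=B_{t+1}$ with *core* $Q^\circ=B_t$.
- Mark the blocks of $Q$ as used, and repeat until none remains.

This is the region-growing method of Awerbuch (1985), with the cost (2) in place of volume.

We apply it to the empirical measure $\hat\mu$ of $\hat X_0,\dots,\hat X_n$, keeping tied curves as distinct points at distance zero. Put
$$
J=\lceil\log_2(n+1)\rceil,\qquad b=4J+1,\qquad \rho_j=b^{-j},
$$
and let $j_*$ be the least $j$ with $\rho_j^{2s}\le1/n$. Let $\mathcal Q_{j_*+1}$ consist of the single curves. For $j=j_*,\dots,0$, obtain $\mathcal Q_j$ by merging the members of $\mathcal Q_{j+1}$ at scale $\rho_j$.

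### 2.3. Step III: Regression on the Local Scores

For $Q\in\mathcal Q_j$, $0\le j\le j_*$, let $k_Q$ attain the minimum in (2) for $\hat\mu$ and $\rho_j$. Let $\hat\varphi_{Q,l}$ be the eigenfunctions of its covariance operator. If $k_Q\ge1$, the cell contributes the vectors
$$
\{1_Q(\hat X_i)\}_{i=0}^n,\qquad \{1_Q(\hat X_i)\langle\hat X_i,\hat\varphi_{Q,l}\rangle\}_{i=0}^n\quad(1\le l<k_Q).
$$
Let $V\subset\mathbb R^{n+1}$ be the span of these vectors over all cells and levels, and let $P$ be the orthogonal projection onto $V$. We estimate $g(X_0)$ by
$$
\hat g=\sum_{i=1}^nP_{0i}Y_i. \tag{3}
$$

Including the new predictor in the design with response zero is a device of Vovk (2001) and Azoury & Warmuth (2001); see also Forster & Warmuth (2002). Multiscale local principal components were used for regression by Liao et al. (2022), with $d$ components per cell on a $d$-dimensional manifold. Here the spectra determine both the cells and the numbers of components.

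### 2.4. Tuning Parameters

The only tuning parameter is $s$, which we take as known. The calculation uses the inner products of the reconstructed curves and polynomially many eigendecompositions. Free choices are resolved by a fixed rule after a uniformly random relabelling of the curves, so that all $n+1$ curves are treated exchangeably.

## 3. Theoretical Properties

For fully observed curves, the minimax risk is
$$
R_n(\mu)=\inf_{\tilde g}\sup_{g\in\mathcal G_s}E\{\tilde g(X_0)-g(X_0)\}^2.
$$
The infimum includes randomized estimators and estimators that use $\mu$. The *exponent* of a positive sequence $u_n$ is $\liminf_n\log(1/u_n)/\log n$. We write $a(\mu)$ for the exponent of $R_n(\mu)$, so that a polynomial rate means $a(\mu)>0$.

We measure intrinsic dimension by
$$
e_N=\inf_{1\le|S|\le N}E\big[\min\{1,\operatorname{dist}(X,S)\}^{2s}\big],\qquad d(\mu)=\inf\{d>0:e_N=O(N^{-2s/d})\},
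$$
with $\inf\emptyset=\infty$. This is the upper quantization dimension of order $2s$ (Graf & Luschgy, 2000), for the truncated distance. It is at most the upper Minkowski dimension of the support.

Let $N_\nu(\epsilon)$ be the least positive number of closed balls of radius $\epsilon$ that leave $\nu$-mass at most $\epsilon$ uncovered. Markov's inequality and the bound $e_{N_\mu(\epsilon)}\le\epsilon+\epsilon^{2s}$ give
$$
d(\mu)<\infty\iff N_\mu(\epsilon)=O(\epsilon^{-K})\ \text{ for some }K. \tag{4}
$$
In particular, finiteness of $d(\mu)$ does not depend on $s$.

Finally, define
$$
\Omega_n(\nu,\rho)=\inf_{\mathcal Q}\sum_{Q\in\mathcal Q}\omega_\rho(Q),\qquad \Omega_n(\nu)=\sup_{0<\rho\le1}\Omega_n(\nu,\rho), \tag{5}
$$
where $\mathcal Q$ ranges over countable Borel partitions of $\mathcal L^2$ into sets of diameter at most $\rho$. For a probability measure, $1/n\le\Omega_n(\mu)\le1$. We begin with a lower bound on the risk.

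**Proposition 1.** *Let $s>0$, $\nu\le\mu$ and $R_n(\mu)\le u\le1$. Then, with $C$ depending only on $s$,*
$$
\Omega_n(\nu)\le Cu\,\big[\log\{nN_\nu(u^{1+1/(2s)})\}\big]^{4s}.
$$

The covering number on the right is the quantity that a converse has to control. The proof of the next theorem closes this circle on finite-dimensional projections of $\mu$, with bounds that do not depend on the projection.

**Theorem 1.** *Let $s>0$, and let $\mu$ be any Borel probability measure on $\mathcal L^2$.*

*(a) We have $a(\mu)>0$ if and only if $d(\mu)<\infty$. Moreover,*
$$
a(\mu)\le\frac{2s}{2s+d(\mu)}.
$$

*(b) We have $R_n(\mu)=O\{(\log n)^{-p}\}$ for every $p>0$ if and only if $\log N_\mu(\epsilon)=O(\epsilon^{-\gamma})$ for every $\gamma>0$.*

*(c) Suppose that $R_n(\mu)=O\{(\log n)^{-p_s}\}$, where $p_s=2(4s+2)^2$. Then there is $c>0$ such that $N_\mu(\epsilon)\le n$ whenever $n\ge2$, $0<\epsilon\le1$ and $R_n(\mu)\le c\epsilon^{4s+2}$.*

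No moment, density or independence condition is imposed on $\mu$. Part (a) also shows that raising $s$ to any finite value never turns a subpolynomial rate into a polynomial one.

We next turn to the estimator (3). Write $\hat R_n=\sup_{g\in\mathcal G_s}E\{\hat g-g(X_0)\}^2$.

**Theorem 2.** *Let $0<s\le2$ and assume (A). For every $\mu$ and $n\ge2$, with $C$ depending only on $s$,*
$$
\hat R_n\le C(\log n)^{4s+3}\{\Omega_n(\mu)+\kappa\}.
$$

**Theorem 3.** *Let $0<s\le2$, and suppose that the curves are fully observed.*

*(a) For every $\mu$, the sequences $R_n(\mu)$, $\Omega_n(\mu)$ and $\hat R_n$ have the same exponent.*

*(b) If $d(\mu)<\infty$, then, with constants depending on $\mu$ and $s$,*
$$
c(\log n)^{-4s}\Omega_n(\mu)\le R_n(\mu)\le\hat R_n\le C(\log n)^{4s+3}\Omega_n(\mu).
$$

*(c) Under the equivalent conditions of Theorem 1(b), both $\Omega_n(\mu)$ and $\hat R_n$ equal $R_n(\mu)^{1+o(1)}$.*

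*(d) If $d\ge\max\{d(\mu),2s-2\}$, then $a(\mu)\ge2s/(2s+d)$. Consequently,*
$$
a(\mu)=\frac{2s}{2s+d(\mu)}\qquad\text{whenever }d(\mu)\ge2s-2.
$$

For $s=2$ and $d\ge2$, Theorems 1(a) and 3(d) give
$$
R_n(\mu)\le n^{-4/(d+4)+o(1)}\iff d(\mu)\le d.
$$
When $d(\mu)<2s-2$, the dimension need not determine the exponent, as Example 3 shows, but (5) still does. We do not claim that the logarithmic factors are sharp.

The benchmark $R_n(\mu)$ allows knowledge of $\mu$. Theorem 3(a) therefore implies that, for $s\le2$, no amount of unlabelled data improves the exponent. This fails for every larger $s$.

**Theorem 4.** *Let $s>2$. There are $a_1>a_0>0$ with the following property. For every sequence of estimators $\tilde g_n$ based on $n$ fully observed pairs, there are a distribution $\mu$ and a functional $g\in\mathcal G_s$ such that*
$$
R_n(\mu)=O(n^{-a_1}),\qquad E\{\tilde g_n(X_0)-g(X_0)\}^2\ge n^{-a_0}\quad\text{for infinitely many }n.
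$$

Hence an estimator that attains the minimax exponent of every $\mu$ exists if and only if $s\le2$. Gains from knowing the design are familiar for abstract concept classes (Dudley et al., 1994), and for function classes tied to the design (Singh et al., 2008; Niyogi, 2013). In Theorem 4 the class is a fixed Hölder ball. We do not obtain a general formula for $a(\mu)$ when $s>2$.

## 4. Examples

Take $s=2$, and let $U$ be uniform on $[0,1]$.

*Example 1 (smooth manifold).* Let $\mu$ be any distribution on a compact $d$-dimensional $C^2$ submanifold, and put $h=n^{-1/(d+4)}$. Divide the manifold into $O(h^{-d})$ pieces of diameter at most $h$, each within $O(h^2)$ of a $d$-dimensional affine space. Use $k=d+1$ on these pieces when $\rho\ge h$, and $k=0$ on any admissible partition otherwise. This gives $\Omega_n(\mu)=O(n^{-4/(d+4)})$.

With $m$ noisy measurements per curve, condition (B3) of Lin & Yao (2021) gives $\kappa=O(m^{-2\beta})$. Under (A), the prediction risk is then $O(n^{-4/(d+4)}+m^{-2\beta})$ up to logarithms. Their contamination term, for pointwise loss at interior points, is $m^{-4\beta/(3+\epsilon)}$. We make no claim of optimality in $m$.

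*Example 2 (random jump).* The curves $X=1_{[0,U]}$ form a set with no tangent spaces in $\mathcal L^2$. Since $\|1_{[0,u]}-1_{[0,v]}\|=|u-v|^{1/2}$, we have $d(\mu)=2$. Thus $a(\mu)=2/3$.

*Example 3 (random phase).* Let $X(t)=c\sum_{k\ge1}k^{-7/4}\cos\{2\pi k(t-U)\}$, with $c>0$ so small that the support has diameter at most one. The support is a closed $C^1$ curve, and $d(\mu)=1$. The covariance eigenvalues have order $k^{-7/2}$, so Lemma 1(b) below gives $\Omega_n(\mu,1)\ge c'n^{-7/9}$. Hence $a(\mu)\le7/9$, whereas the uniform distribution on a smooth closed curve has exponent $4/5$.

*Example 4 (discrete scores).* Let $X=\sum_kk^{-1}\xi_k\varphi_k$, with orthonormal $\varphi_k$ and independent fair signs $\xi_k$. The projection onto any finite set of the $\varphi_k$ has finite support. Yet a ball of radius less than $1/p$ has mass at most $2^{-p}$. Thus $d(\mu)=\infty$, and no polynomial rate is possible.

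## Supplementary Material

### S.1. Auxiliary Results

Positive constants $c,C$ may change between occurrences. They depend only on $s$ in this section and in the proofs of Proposition 1 and Theorem 2.

**Lemma 1.** *Let $Q$ have diameter at most $\rho$.*

*(a) The cost is monotone under inclusion, and $\min\{\rho^{2s}\nu(Q),1/n\}\le\omega_\rho(Q)\le\rho^{2s}\nu(Q)$.*

*(b) If countably many sets $Q_i$ partition $Q$, then $\omega_\rho(Q)\le\sum_i\omega_\rho(Q_i)$.*

*(c) If $\Omega_n(\nu,\rho)<v$, then at most $nv$ balls of radius $\rho$ leave $\nu$-mass at most $v\rho^{-2s}$ uncovered.*

*Proof.* For every $z$ we have $\mathcal C_Q\preceq\int_Q(x-z)^{\otimes2}d\nu$. Taking $z$ to be the mean of a larger set gives monotonicity. The bounds in (a) follow from (2).

For (b), assume that the sum is finite, and let $k_i$ be the minimizers in (2). Then $k=\sum_ik_i$ is finite, and the case $k=0$ is immediate. Otherwise suppose that $k_1\ge1$. Put $z=\bar x_{Q_1}$ and $T_i=\int_{Q_i}(x-z)^{\otimes2}d\nu$.

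The operator $T_1$ is within $\lambda_{k_1}(Q_1)$, in norm, of an operator of rank at most $k_1-1$. Every other $T_i$ is within $\lambda_{k_i}(Q_i)$ of an operator of rank at most $k_i$. For $k_i\ge1$ this holds because $T_i-\mathcal C_{Q_i}$ has rank at most one. For $k_i=0$ it holds because $\|x-z\|\le\rho$ on $Q$. Since $\mathcal C_Q\preceq\sum_iT_i$, we obtain $\lambda_k(Q)\le\sum_i\lambda_{k_i}(Q_i)$, which proves (b).

For (c), take a partition of total cost below $v$. By (a), at most $nv$ of its sets satisfy $\rho^{2s}\nu(Q)\ge1/n$, and the others have total mass at most $v\rho^{-2s}$. ∎

**Lemma 2.** *Suppose that each block has mass at least $w>0$, that $2^J\ge\max(n,1/w)$, and that $\rho=(4J+1)r\le1$. The merging procedure produces cells of diameter at most $\rho$. Their cores are more than $r$ apart, and $\omega_\rho(Q)\le2\omega_\rho(Q^\circ)$.*

*Proof.* By induction, $\operatorname{diam}B_t\le(4t+1)r$. If the procedure did not stop at any $t<J$, then
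$$
\rho^{2s}\ge\omega_\rho(B_J)>2^J\omega_\rho(B_0)\ge2^J\min(\rho^{2s}w,1/n)\ge\rho^{2s},
$$
a contradiction. Every block left unused when a cell is output is more than $r$ from its core. ∎

Lemmas 1(a), 1(b) and 2 apply without change to labelled sample points with ties. For $v\in\mathbb R^{n+1}$, write $\|v\|_n^2=(n+1)^{-1}\sum_{i=0}^nv_i^2$.

**Lemma 3.** *Assume (A). Let $V$ be any subspace chosen exchangeably from the reconstructed curves, and put $\mathbf g=\{g(X_i)\}_{i=0}^n$. For $g\in\mathcal G_s$, the estimator (3) satisfies*
$$
E\{\hat g-g(X_0)\}^2\le2E\|(I-P)\mathbf g\|_n^2+3E(\dim V)/n.
$$
*In particular, for any fixed finite-dimensional space $\mathcal V\subset L^2(\mu)$,*
$$
R_n(\mu)\le2\sup_{g\in\mathcal G_s}\inf_{f\in\mathcal V}\|g-f\|_{L^2(\mu)}^2+3\dim(\mathcal V)/n. \tag{6}
$$

*Proof.* The error is
$$
\{(P-I)\mathbf g\}_0-P_{00}g(X_0)+\sum_{i\ge1}P_{0i}\varepsilon_i.
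$$
The last term has conditional mean zero and conditional variance at most $\sum_iP_{0i}^2=P_{00}$. Also $|g|\le1$ and $P_{00}^2\le P_{00}$. The mean squared error is thus at most $2E[\{(P-I)\mathbf g\}_0^2]+3E(P_{00})$. By exchangeability, the index $0$ can be replaced by the average over all indices. For (6), let $V$ consist of the evaluations of members of $\mathcal V$ at $X_0,\dots,X_n$. ∎

The next lemma is a form of Assouad's lemma.

**Lemma 4.** *Let $f_1,\dots,f_K$ be orthogonal in $L^2(\mu)$, with $\sum_it_if_i\in\mathcal G_s$ for all $t\in[-1,1]^K$. Then*
$$
R_n(\mu)\ge c\sum_i\min(\|f_i\|^2_{L^2(\mu)},1/n).
$$
*In particular, $R_n(\mu)\ge c/n$.*

*Proof.* Shrink each $f_i$, if necessary, to have squared norm $1/(4n)$. Draw $g=\sum_i\sigma_if_i$ with independent fair signs. Changing one sign gives Kullback–Leibler divergence $2n\|f_i\|^2\le1/2$, and hence total variation distance at most $1/2$. Any estimate of $\sigma_i$ therefore errs with probability at least $1/4$. Apply this to the sign of $\langle\tilde g,f_i\rangle_{L^2(\mu)}$ and use Bessel's inequality. The last assertion follows with $f_1=1$. ∎

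**Lemma 5.** *Let $S\subset\mathcal L^2$ be finite and nonempty, let $J\ge\max(1,\log|S|)$, and let $r>0$. There is a smooth $\chi:\mathcal L^2\to[0,1]$ that equals one where $\operatorname{dist}(x,S)\le r/8$ and zero where $\operatorname{dist}(x,S)\ge r/3$. It satisfies $\|D^j\chi\|\le C_j(J/r)^j$, with $C_j$ depending only on $j$.*

*Proof.* By scaling, take $r=1$. Put $M=32J$, $\delta(x)=\operatorname{dist}(x,S)$ and
$$
F(x)=-M^{-1}\log\sum_{z\in S}e^{-M\|x-z\|^2}.
$$
Then $\delta^2-1/32\le F\le\delta^2$. Let $\chi=\phi\circ F$, where $\phi$ is a fixed smooth cutoff equal to one on $(-\infty,1/64]$ and zero on $[1/16,\infty)$. This function has the required values.

Fix $x$ with $\delta(x)\le1$. Let $Z\in S$ have probabilities proportional to $e^{-M\|x-z\|^2}$. Then
$$
F(x+v)=F(x)+\|v\|^2-M^{-1}\log Ee^{2M\langle v,Z-x\rangle}.
$$
For $t\ge0$, we have $\Pr(\|Z-x\|^2>t+2)\le|S|e^{-M(t+1)}\le e^{-t}$. The joint cumulants of order $j$ of projections of $Z-x$ onto unit vectors are therefore bounded in terms of $j$ alone. It follows that $\|D^jF(x)\|\le C_jM^{j-1}$ for $j\ge1$. The chain rule completes the proof. ∎

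We also use the inequality of Rudelson (1999). For $N\ge2$ vectors $z_i$ in a Hilbert space and independent fair signs $\sigma_i$,
$$
E\Big\|\sum_i\sigma_iz_i^{\otimes2}\Big\|\le C(\log N)^{1/2}\max_i\|z_i\|\,\Big\|\sum_iz_i^{\otimes2}\Big\|^{1/2}.
$$
Let $Z_i$ be independent copies of $Z$ with $\|Z\|\le r$, and put $v=E\|N^{-1}\sum_iZ_i^{\otimes2}\|$. Symmetrization gives $v\le\|EZ^{\otimes2}\|+Cr(v\log N/N)^{1/2}$. Hence
$$
E\Big\|\frac1N\sum_iZ_i^{\otimes2}\Big\|\le2\|EZ^{\otimes2}\|+\frac{Cr^2\log N}{N}. \tag{7}
$$

### S.2. Proofs of the Main Results

#### Proof of Proposition 1

*Separated cores.* Put $\eta=u^{1+1/(2s)}$, $N=N_\nu(\eta)$ and $J=\lceil\log_2(nN/\eta)\rceil$. Both $\eta$ and $\eta^{2s}$ are at most $u$. Since $u\ge c/n$, we have $J\le C\log(nN)$. It therefore suffices to prove that $\Omega_n(\nu,\rho)\le CJ^{4s}u$ for each $\rho\le1$.

Let $r=\rho/(4J+1)$. If $r<16\eta$, then $\Omega_n(\nu,\rho)\le\rho^{2s}\le CJ^{2s}u$. Suppose that $r\ge16\eta$. Make the $N$ covering balls disjoint, and discard the resulting sets of mass below $\eta/N$. The remaining blocks have diameter at most $r/8$ and miss mass at most $2\eta$. Merge them, and partition the rest of the space into sets of diameter at most $\rho$. Lemmas 1 and 2 give
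$$
\Omega_n(\nu,\rho)\le2\eta+2\sum_Q\omega_\rho(Q^\circ). \tag{8}
$$

*Perturbations.* For each core, apply Lemma 5 to a set containing one point from each of its blocks. The resulting function $\chi_Q$ equals one on $Q^\circ$, and the supports of different $\chi_Q$ are separated. Choose $z_Q\in Q^\circ$ and put
$$
\Phi_Q(x)=(\rho,x-z_Q)\in\mathbb R\oplus\mathcal L^2.
$$
On the support of $\chi_Q$ we have $\|\Phi_Q\|\le2\rho$.

Let $h=r/J$ and $\tau=c_0h^s/\rho$. If $c_0$ is small enough, then for all vectors $v_Q$ with $\|v_Q\|\le1$ the function
$$
f=\tau\sum_Q\chi_Q\langle v_Q,\Phi_Q\rangle \tag{9}
$$
satisfies $\|D^jf\|\le h^{s-j}/2$ for $j\le\ell+1$. Thus
$$
\|D^\ell f(x)-D^\ell f(y)\|\le h^{s-\ell}\min(1,\|x-y\|/h)\le\|x-y\|^{s-\ell},
$$
and $f\in\mathcal G_s$. Moreover, $\tau^2\ge cJ^{-4s}\rho^{2s-2}$.

*Orthogonal directions.* Fix a core and write $\omega=\omega_\rho(Q^\circ)$. Let $\theta_l$ and $v_l$ be the decreasing eigenvalues and the orthonormal eigenvectors of $\int\chi_Q^2\Phi_Q^{\otimes2}d\mu$. This operator dominates $\int_{Q^\circ}\Phi_Q^{\otimes2}d\nu$. Compression to $\mathbb R$ gives $\theta_1\ge\lambda_0(Q^\circ)$, and compression to $\mathcal L^2$ gives $\theta_l\ge\lambda_l(Q^\circ)$ for $l\ge1$.

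Take $k=\max(1,\lfloor n\omega/2\rfloor)$. Then
$$
k/n\ge\omega/4,\qquad \rho^{2s-2}\theta_k\ge\omega/2.
$$
The second inequality follows from (2), using the index $k$ if $n\omega\ge2$ and the index $0$ otherwise.

The functions $\tau k^{-1/2}\chi_Q\langle v_l,\Phi_Q\rangle$, $l\le k$, have squared norms $\tau^2\theta_l/k$ in $L^2(\mu)$. Taken over all cores, they are orthogonal, and their combinations with coefficients in $[-1,1]$ have the form (9). The contribution of one core to the sum in Lemma 4 is at least $\min(\tau^2\theta_k,k/n)\ge cJ^{-4s}\omega$. Hence
$$
u\ge R_n(\mu)\ge cJ^{-4s}\sum_Q\omega_\rho(Q^\circ).
$$
Together with (8), this proves the proposition. ∎

#### Proof of Theorem 1

Write $R_n=R_n(\mu)$, and note that $R_n\le1$.

*Part (c).* Suppose that $R_n\le A(\log n)^{-p_s}$ for all $n\ge2$. Constants in this part depend only on $s$ and $A$.

Let $\Pi$ be a finite-rank orthogonal projection, and let $\mu_\Pi$ be the law of $\Pi X$. Then $R_n(\mu_\Pi)\le R_n$. Indeed, $g\circ\Pi\in\mathcal G_s$ whenever $g\in\mathcal G_s$. Given the projected predictors, one can draw full predictors from their conditional distributions and apply any estimator designed for $\mu$.

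Let $\nu\le\mu_\Pi$ have bounded support. Put $\gamma=1/(8s+4)$ and
$$
B=1+\sup_{0<\epsilon\le1}\epsilon^\gamma\log N_\nu(\epsilon).
$$
This is finite, because $\nu$ lives on a bounded finite-dimensional set. We show that $B$ has a bound free of $\Pi$ and $\nu$.

By the definition of $B$,
$$
\log N_\nu(R_n^{1+1/(2s)})\le BR_n^{-1/(8s)}.
$$
Since $p_s\ge8s$, we also have $\log n\le CR_n^{-1/(8s)}$. Proposition 1, applied to $\mu_\Pi$ with $u=R_n$, now gives $\Omega_n(\nu)\le C_1B^{4s}R_n^{1/2}$. By Lemma 1(c) with $\rho=\epsilon$ and $v=\epsilon^{2s+1}$,
$$
C_1B^{4s}R_n^{1/2}<\epsilon^{2s+1}\quad\Longrightarrow\quad N_\nu(\epsilon)\le n. \tag{10}
$$

By the assumed rate, the condition in (10) holds for some $n$ with $\log n\le C(B^{4s}\epsilon^{-2s-1})^{2/p_s}$. Now $(4s+2)/p_s=\gamma$ and $8s/p_s\le1/2$. Therefore
$$
\log N_\nu(\epsilon)\le CB^{1/2}\epsilon^{-\gamma}\qquad(0<\epsilon\le1).
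$$
Taking the supremum gives $B\le1+CB^{1/2}$. Since $B$ is finite, $B\le C$. Returning to (10), we find that $N_\nu(\epsilon)\le n$ whenever $R_n\le c\epsilon^{4s+2}$, with $c$ independent of $\Pi$ and $\nu$.

Given $\epsilon$, choose $\Pi$ and $K$ so that the event $\{\|X\|\le K,\ \|X-\Pi X\|\le\epsilon\}$ has probability at least $1-\epsilon$. Let $\nu$ be the image under $\Pi$ of the restriction of $\mu$ to this event. Then $N_\mu(2\epsilon)\le N_\nu(\epsilon)$, which proves (c).

*The equivalences in (a) and (b).* Necessity follows from (c) and (4). For sufficiency, make $N_\mu(\epsilon)$ covering balls disjoint and apply (6) to the span of their indicators. This gives
$$
R_n\le2\epsilon^{2\min(s,1)}+2\epsilon+3N_\mu(\epsilon)/n.
$$
For (a), take $\epsilon$ to be a small negative power of $n$. For (b), take it to be an arbitrary negative power of $\log n$.

*The inequality in (a).* We may assume that $a(\mu)>0$. Then $N_\mu$ grows at most polynomially. Proposition 1 and the bound $R_n\ge c/n$ give
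$$
\Omega_n(\mu)\le C(\log n)^{4s}R_n. \tag{11}
$$
Fix $0<a<a(\mu)$, so that $a<1$ and $\Omega_n(\mu)<n^{-a}$ for large $n$. Let $j_1$ be the least integer with $2^{-2sj_1}\le1/n$. For $0\le j\le j_1$, Lemma 1(c) provides a set $S_j$ with
$$
|S_j|\le n^{1-a},\qquad\Pr\{\operatorname{dist}(X,S_j)>2^{-j}\}\le2^{2sj}n^{-a}.
$$
The union $S$ of these sets has at most $Cn^{1-a}\log n$ points, and
$$
E\big[\min\{1,\operatorname{dist}(X,S)\}^{2s}\big]\le\frac1n+\sum_{j=1}^{j_1}2^{-2s(j-1)}2^{2sj}n^{-a}\le Cn^{-a}\log n.
$$
Hence $e_N\le N^{-a/(1-a)+o(1)}$, so $d(\mu)\le2s(1-a)/a$. Let $a$ increase to $a(\mu)$. ∎

#### Proof of Theorem 2

Hats on $\omega$ and $\lambda$ refer to $\hat\mu$. Put $W_j=\sum_{Q\in\mathcal Q_j}\hat\omega_{\rho_j}(Q)$, so that $\dim V\le n\sum_jW_j$.

*Approximation.* For $Q\in\mathcal Q_j$, let $T_Q$ be the Taylor polynomial of $g$, of degree $\ell\le1$, at a point of $Q$. Then $|g-T_Q|\le\rho_j^s$ on $Q$. Put $A_Q=T_Q$ if $j=0$. Otherwise put $A_Q=T_Q-T_{Q'}$, where $Q'\in\mathcal Q_{j-1}$ contains $Q$. The function $A_Q$ is affine, with zero gradient when $s\le1$. In all cases,
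$$
\sup_Q|A_Q|\le2b^s\rho_j^s,\qquad\|\nabla A_Q\|\le b^s\rho_j^{s-1}.
$$

If $k_Q=0$, the first bound gives $\|1_QA_Q\|_n^2\le4b^{2s}\hat\omega_{\rho_j}(Q)$. If $k_Q\ge1$, removing the intercept and the first $k_Q-1$ scores leaves squared norm at most $\|\nabla A_Q\|^2\hat\lambda_{k_Q}(Q)\le b^{2s}\hat\omega_{\rho_j}(Q)$.

Cells at one level are disjoint, and the sum over levels telescopes. Thus $\mathbf g'=\{g(\hat X_i)\}_{i=0}^n$ satisfies
$$
\|(I-P)\mathbf g'\|_n\le\rho_{j_*}^s+2b^s\sum_{j=0}^{j_*}W_j^{1/2}.
$$
We also have $E\|\mathbf g-\mathbf g'\|_n^2\le4\kappa$. Since $b$ and $j_*+1$ are at most $C\log n$, Lemma 3 gives
$$
\hat R_n\le C(\log n)^{2s+1}\sum_{j=0}^{j_*}E(W_j)+C\kappa+C/n. \tag{12}
$$

*Comparison with a fixed partition.* Fix $j$. Put $r=\rho_{j+1}/3$, so that $\rho_j=3br$, and put $\delta_i=\|\hat X_i-X_i\|$. Let $\mathcal A$ be any countable Borel partition into sets of diameter at most $r$. For $A\in\mathcal A$, let
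$$
\hat A=\{\hat X_i:X_i\in A,\ \delta_i\le r\}.
$$
These sets, together with the single curves for which $\delta_i>r$, partition the sample. Each has diameter at most $\rho_{j+1}$, and so meets at most one core at level $j$. Lemmas 1 and 2 imply that
$$
W_j\le2\sum_{A\in\mathcal A}\hat\omega_{\rho_j}(\hat A)+\frac{2\rho_j^{2s}}{n+1}\sum_{i=0}^n1(\delta_i>r).
$$
The last term has expectation at most $Cb^{2s}\kappa$.

Let $k$ attain the population cost $\omega_r(A)$. If $k=0$, then $E\hat\omega_{\rho_j}(\hat A)\le(3b)^{2s}\omega_r(A)$.

If $k\ge1$, let $\Pi$ project onto the orthogonal complement of the first $k-1$ eigenfunctions of $\mathcal C_A$. Put $Z_i=1_A(X_i)\Pi(X_i-\bar x_A)$. Then $\|Z_i\|\le r$ and $\|EZ_i^{\otimes2}\|=\lambda_k(A)$. By the min–max principle,
$$
\hat\lambda_k(\hat A)\le2\Big\|\frac1{n+1}\sum_iZ_i^{\otimes2}\Big\|+\frac2{n+1}\sum_i\delta_i^2\,1(X_i\in A,\ \delta_i\le r).
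$$
Apply (7), and use $r^{2s}/n\le k/n$ and $\rho_j^{2s-2}\le(3b)^{2s}r^{2s-2}$. This yields
$$
E\hat\omega_{\rho_j}(\hat A)\le Cb^{2s}\big[\omega_r(A)\log n+r^{2s-2}E\{\delta_0^2\,1(X_0\in A,\ \delta_0\le r)\}\big].
$$

When $\delta_0\le r\le1$, we have $r^{2s-2}\delta_0^2\le\delta_0^{2\min(s,1)}$. Summing over $A$ and taking the infimum over $\mathcal A$ gives
$$
E(W_j)\le Cb^{2s}\{\Omega_n(\mu)\log n+\kappa\}.
$$
Substitution into (12) completes the proof. ∎

#### Proof of Theorem 3

Part (b) follows from Theorem 1(a), inequality (11) and Theorem 2. It implies (a) when $d(\mu)<\infty$. If $d(\mu)=\infty$, then $a(\mu)=0$, and (a) follows from
$$
R_n(\mu)\le\hat R_n\le C(\log n)^{4s+3}\Omega_n(\mu)\le C(\log n)^{4s+3}.
$$

Under the conditions of (c), both $\log n$ and $\log N_\mu\{R_n(\mu)^{1+1/(2s)}\}$ are at most $R_n(\mu)^{-o(1)}$. Proposition 1 and Theorem 2 then give (c).

For (d), it suffices to treat finite $d>d(\mu)$ with $d\ge2s-2$. Choose nested sets $S_0\subset S_1\subset\cdots$ such that
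$$
|S_l|\le2^{l+1},\qquad E(\Delta_l^{2s})\le C2^{-2sl/d},\qquad\text{where }\Delta_l=\min\{1,\operatorname{dist}(X,S_l)\}.
$$
Put $\Delta_{-1}=1$. Take $L\ge1$ with $2^L\asymp n^{d/(2s+d)}$, and fix $\rho\le1$. Any admissible partition of the region $\{\Delta_L>\rho/8\}$ has cost at most $8^{2s}E(\Delta_L^{2s})$.

Assign each remaining point $x$ to a nearest point $z(x)\in S_L$. For $z\in S_L$, let $l(z)$ be the least $l$ with $\operatorname{dist}(z,S_l)\le\rho/4$, and let $y(z)$ be a nearest point of $S_{l(z)}$. Form a cell from all $x$ for which $z(x)$ has a given pair $(l,y)$. These cells have diameter at most $\rho$. At most $2^{l+1}$ of them have index $l$, and on those cells $\Delta_{l-1}\ge\rho/8$.

Suppose that a cell $Q$ of index $l$ uses $N_Q$ points of $S_L$. We have
$$
\mathcal C_Q\preceq2\int_Qz(x)^{\otimes2}d\mu+2\int_Q\{x-z(x)\}^{\otimes2}d\mu.
$$
The first operator has rank at most $N_Q$, and the second has trace $2E(1_Q\Delta_L^2)$. Thus $\lambda_{N_Q+k}(Q)\le2E(1_Q\Delta_L^2)/k$. Take $k=2^{L-l}$. Since $\sum_QN_Q\le2^{L+1}$, the total cost of the cells is at most
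$$
\frac{CL2^L}{n}+2\sum_{l=0}^L2^{l-L}E\{\rho^{2s-2}\Delta_L^2\,1(X\text{ lies in a cell of index }l)\}.
$$

If $s\le1$, then $\rho^{2s-2}\Delta_L^2\le\Delta_L^{2s}$ on the cells, so the sum is at most $C2^{-2sL/d}$. If $s>1$, Hölder's inequality bounds the $l$th summand by
$$
C2^{l-L}E(\Delta_{l-1}^{2s-2}\Delta_L^2)\le C2^{-2sL/d}\,2^{-(L-l)\{1-(2s-2)/d\}}\le C2^{-2sL/d}.
$$
In both cases $\Omega_n(\mu)\le Cn^{-2s/(2s+d)}\log n$. Part (a) gives the inequality in (d), and Theorem 1(a) gives the equality. ∎

#### Proof of Theorem 4

Put $t=\min(s,3)>2$. Choose an integer $L\ge4$ and a number $a_0$ with
$$
\frac2{L-2}<a_0<a_1=\frac t{t+L+1}.
$$

*A family of lines.* Let $k$ be prime. In $\mathbb F_k^L$, consider all affine lines with a direction of the form
$$
(1,v,v^2,\dots,v^{L-2},w)\qquad(v,w\in\mathbb F_k).
$$
There are $k^{L+1}$ such lines, and two of them share at most one point. Let $\Gamma$ be uniform on this family, and put $u=k^{-1/2}1_\Gamma\in\mathbb R^{k^L}$. Each point belongs to $\Gamma$ with probability $k^{1-L}$. We claim that, for a vector $z$ and a matrix $A$ of norm at most one,
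$$
E\langle z,u\rangle^2\le k^{1-L},\qquad\operatorname{var}\langle Au,u\rangle\le2(L+1)/k. \tag{13}
$$

The first bound follows from $\langle z,u\rangle^2\le\sum_{p\in\Gamma}z_p^2$. For the second, split $\langle Au,u\rangle$ into its diagonal and off-diagonal parts.

The diagonal part is the average over $\Gamma$ of $f(p)=A_{pp}$. Fourier expansion on $\mathbb F_k^L$ shows that its variance is
$$
\sum_{\xi\ne0}|\hat f(\xi)|^2\Pr\{\xi\cdot(1,v,\dots,v^{L-2},w)=0\}\le L/k.
$$
Here we used $\sum_\xi|\hat f(\xi)|^2\le1$, and the fact that each equation either determines $w$ or has at most $L-2$ solutions $v$.

The square of the off-diagonal part is at most $\sum_{p\ne p'\in\Gamma}A_{pp'}^2$. Each pair of points lies on at most one line, so its mean square is at most $\|A\|_{\mathrm{HS}}^2/k^{L+1}\le1/k$. This proves (13).

*The distributions.* For $j\ge1$, choose a prime $k_j\in(2^j,2^{j+1}]$. Partition an orthonormal basis of $\mathcal L^2$ into sets $I_j$ of size $2k_j^L$. Let $\pi=(\pi_j)$ be a sequence of bijections $\pi_j:\{-1,1\}\times\mathbb F_{k_j}^L\to I_j$.

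Draw $j$ with probability $1/\{j(j+1)\}$. Then draw, independently, a fair sign $\sigma$ and a uniform line $\Gamma$ of the family over $\mathbb F_{k_j}$. Let $\mu_\pi$ be the law of
$$
X=k_j^{-1}\sum_{p\in\Gamma}\pi_j(\sigma,p).
$$
Note that $\|X\|=k_j^{-1/2}$.

*Known distribution.* Expand $g\in\mathcal G_s$ to second order at the origin. The remainder is at most $\|X\|^t$. By (13),
$$
\operatorname{var}\{g(X)\mid j,\sigma\}\le C(k_j^{-L}+k_j^{-3}+k_j^{-t})\le Ck_j^{-t}.
$$
Put $K=n^{1/(t+L+1)}$. Let $\mathcal V$ be spanned by the indicators of

- the individual atoms with $k_j\le K$;
- the groups $(j,\sigma)$ with $K<k_j\le n$;
- the union of the remaining atoms, on which $|g-g(0)|\le n^{-1/2}$.

Then (6) gives, for every $\pi$,
$$
R_n(\mu_\pi)\le C\{K^{-t}+(K^{L+1}+\log n)/n\}=O(n^{-a_1}).
$$

*Unknown distribution.* Let $A_\pi$ be the diagonal operator with eigenvalue $\sigma$ at the basis vector $\pi_j(\sigma,p)$. Let $\phi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. For a small $c_0>0$ independent of $\pi$, the functional
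$$
g_\pi(x)=c_0\,\phi(\|x\|^2)\langle A_\pi x,x\rangle
$$
belongs to $\mathcal G_s$. It satisfies $g_\pi(X)=c_0\sigma/k_j$.

Now draw the $\pi_j$ independently and uniformly. Fix $j$, take the sample size $n_j=\lfloor k_j^{L-2}/4\rfloor$, and condition on $X_0$ having index $j$. Condition also on the indices, signs, lines and errors of the training observations, and on the values of $\pi$ along their lines. This information determines the training data.

For either sign of $X_0$, its line avoids all training lines of the same index and sign with probability at least $1-n_jk_j^{2-L}\ge3/4$. On that event, the support of $X_0$ is a uniform $k_j$-subset of the members of $I_j$ that appear in no training curve. This distribution is the same for both signs. The two conditional laws of $X_0$ are therefore within $1/4$ in total variation, so any guess of its sign $\sigma_0$ errs with probability at least $3/8$.

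Let $q_j(\pi)$ be the probability that $\sigma_0\tilde g_{n_j}(X_0)\le0$, given $\pi$ and given that $X_0$ has index $j$. We have shown that $E\{q_j(\pi)\}\ge3/8$ for all $j$. Since $q_j\le1$, the reverse Fatou lemma provides a $\pi$ with $q_j(\pi)\ge1/4$ for infinitely many $j$. For this $\pi$ and these $j$,
$$
E\{\tilde g_{n_j}(X_0)-g_\pi(X_0)\}^2\ge\frac{c_0^2}{4j(j+1)k_j^2}\ge\frac{c\,n_j^{-2/(L-2)}}{(\log n_j)^2}.
$$
The right-hand side exceeds $n_j^{-a_0}$ for large $j$. ∎
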